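# Limit Laws for Integral Subtour Elimination in the Quadratic Traveling Salesman Problem with Uniform Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In the symmetric quadratic traveling salesman problem (SQTSP) a weight is paid for every three consecutive vertices of a tour. Aichholzer et al. solved it by repeatedly computing an optimal cycle cover with an ILP solver and forbidding its subtours. They found that very few constraints were needed, and that stronger constraints did not speed up the minimization. We analyze this method for independent weights that are uniform on $[0,1]$.

We prove that the number of iterations on $n$ vertices, divided by $\sqrt{8n/(\pi e^\gamma\log n)}$, converges to a standard exponential random variable. The law is the same for all six variants of the method that were tested, including those with strengthened constraints. Moreover, the number of iterations is asymptotically equal to the smallest number of classical subtour elimination constraints that make the integer program exact, even if these are chosen with full knowledge of the instance.

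We also show that the optimal value is $1+(\log 2n+\xi_n)/n$, where $\xi_n$ has an explicit limit law, and we determine the joint limit of all three quantities. Our results count iterations and constraints; they do not bound the time of a single solver run.

**Keywords:** Quadratic Traveling Salesman Problem, Subtour Elimination Constraint, Probabilistic Analysis, Cycle Cover

**MSC2020:** 90C27, 90C57, 60C05

## 1 Introduction

The classical model of the *Traveling Salesman Problem* (TSP) has exponentially many subtour elimination constraints [3], so they are generated on demand. The simplest way to do this is the *integral approach* [10, 12]: solve the integer program without them, forbid the subtours of the solution, and repeat.

This approach has had limited success for the TSP. Aichholzer et al. [1] discovered that it beats fractional separation for the *Symmetric Quadratic Traveling Salesman Problem* (SQTSP). They traced this to the small number of constraints generated, fewer than ten on most of their instances. They also found that the facet defining constraints of Fischer and Helmberg [5] brought no gain in the minimization case.

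How many constraints does the SQTSP need, and can a better choice of constraints save iterations? We answer both questions asymptotically for independent uniform weights, one of the three benchmark classes in [1].

### 1.1 Formal problem definition and related literature

Let $V=\{1,\dots,n\}$. A *2-edge* $\langle i,j,k\rangle=\langle k,j,i\rangle$ is a sequence of three distinct vertices, up to reversal. A *cycle cover* is a spanning collection of vertex-disjoint cycles of length at least three, and a *tour* is a cycle cover with one cycle. We identify paths, cycles and cycle covers with their sets of 2-edges. Thus every cycle cover has $n$ elements.

Each 2-edge $e$ has a weight $d_e$, and $d(M):=\sum_{e\in M}d_e$. The SQTSP asks for a tour of minimum weight, which we denote by $\mathrm{OPT}$. In a *Random-instance* the weights are independent and uniform on $[0,1]$. This is the rescaled continuous version of the class with that name in [1]. Almost surely, no two cycle covers have the same weight.

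Logarithms are natural and $\gamma$ is Euler's constant. We write *whp* for "with probability tending to one", and $o_P(a_n)$ for a quantity whose ratio to $a_n$ tends to zero in probability.

The quadratic TSP goes back to Jäger and Molitor [8]. The least number of subtour elimination constraints needed to prove optimality has been studied for the classical TSP by Vercesi and Buchanan [14]. We are not aware of an asymptotic result on this number, or on the number of iterations, for the random SQTSP.

For the classical TSP with independent uniform weights, Wästlund [15] determined the limit of the optimal value. For the SQTSP, the general bound of Frankston, Kahn, Narayanan and Park [6] gives only its order of magnitude.

The closest work concerns tight Hamilton cycles in unweighted random hypergraphs. Narayanan and Schacht [11] found their sharp threshold. Chin [2] proved that in the 3-uniform case their number at the threshold tends to a lognormal mixture of Poisson laws. Our law for $\mathrm{OPT}$ is a weighted counterpart of Chin's theorem. Section 4 follows his strategy, which combines small subgraph conditioning [9, 13] on short paths with subsampling.

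### 1.2 Our contribution

Put
$$a_n:=\sqrt{\frac{8n}{\pi e^{\gamma}\log n}}.$$
Our main result, Theorem 1 in Section 2, has three parts, all for Random-instances.

First, the number of iterations of the integral approach is asymptotically $a_n$ times a standard exponential variable. This holds for a class of separation rules that contains all integral variants of [1]. In particular, the strengthened constraints save only a vanishing fraction of the iterations.

Second, the least number of classical constraints that make the model exact is asymptotically the same random variable. Forbidding one shortest subtour per iteration therefore finds a set of constraints of asymptotically minimum size.

Third, we determine the limit law of $\mathrm{OPT}$ jointly with these two quantities.

The reason for the scale $a_n$ is as follows. There are about $\sqrt n$ times as many cycle covers as tours, and the cheapest ones are almost disjoint. They behave nearly like the independent levels of a random energy model [4], so about $\sqrt n$ of them precede the best tour. Cycles shorter than $\frac12\log n$ recur among these covers and are eliminated in few iterations. Longer cycles typically do not recur. The covers without short cycles, a fraction of order $(\log n)^{-1/2}$, must therefore be removed one at a time.

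Section 3 contains the counting estimates, and Section 4 treats the optimal value. Section 5 proves the results on iterations and constraints. It also shows, for comparison, that random Euclidean TSP instances need linearly many constraints.

## 2 The integral approach and its variants

The linearization used in [1, 5] has binary variables $x_{ij}$ for edges and $y_{ijk}$ for 2-edges. Without subtour constraints, its integral solutions are exactly the cycle covers. For $\emptyset\ne S\subsetneq V$ the classical constraint is
$$\sum_{\{i,j\}\subseteq S}x_{ij}\le |S|-1. \tag{1}$$
Call such a set $S$ *closed* in a cycle cover $F$ if it is a union of vertex sets of cycles of $F$. Then $F$ violates (1) exactly if $S$ is closed in $F$.

Let $\bar S=V\setminus S$. A 2-edge has *type* $(A,B,C)$ if it can be written as $\langle i,j,k\rangle$ with $i\in A$, $j\in B$, $k\in C$. Let $y(A,B,C)$ be the sum of the variables of this type. The strengthened constraints of [5], in the form of [1, (20)], are
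$$
\begin{aligned}
y(S,\bar S,\bar S)&\ge2 &&\text{if } |S|<n/2,\\
y(S,\bar S,\bar S)+2y(S,\{u\},S)&\ge 2&&\text{if } |S|\ge n/2,\ u\in\bar S.
\end{aligned}\tag{2}
$$
We say that $S$ *excludes* $F$ if $F$ violates (2), for some $u$ in the second case. A set that is closed in $F$ excludes $F$, and no set excludes a tour.

Put $Q=S$ if $|S|<n/2$ and $Q=\bar S$ otherwise. If $S$ excludes $F$, then

- **(E1)** $F$ has no 2-edge of type $(S,\bar S,\bar S)$, and
- **(E2)** for some cycle of $F$, every edge of that cycle has an end in $Q$.

Indeed, on the cycles that meet $S$, each maximal run of at least two vertices of $\bar S$ contributes 2 to $y(S,\bar S,\bar S)$. A violation forces this sum to vanish, which is (E1). Hence a cycle meeting $S$ has no edge inside $\bar S$, which gives (E2) in the first case. In the second case $u$ does not lie between two vertices of $S$, so its whole cycle lies in $\bar S$.

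> **Algorithm 1 (integral approach).** Start with no subtour constraints.
> 1. Compute a cycle cover $F$ of minimum weight that satisfies the current constraints.
> 2. If $F$ is a tour, return it. Otherwise add constraints according to a separation rule and go to Step 1.

A rule, which may depend on the weights in any way, is *admissible* if the constraints it adds for $F$ have two properties.

- **(R1)** For at least one shortest cycle $C$ of $F$, they cut off all cycle covers containing $C$.
- **(R2)** Every cycle cover they cut off is excluded by some set that is closed in $F$.

The *elementary rule* adds (1) for every cycle of $F$. It is admissible, and so are the variants (I)–(V) of [1, Section 4.1]. Variant (I) omits a longest cycle, (II) forbids only the cycles themselves, (III) and (V) are forms of (2), and (IV) lies between (1) and (2). Adding (1) for just one shortest cycle is admissible as well.

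Let $I_n$ be the number of executions of Step 1. Let $K_n$ be the smallest number of constraints (1) that together cut off every cycle cover of weight less than $\mathrm{OPT}$. Finally, put
$$\xi_n:=n(\mathrm{OPT}-1)-\log 2n .$$

**Theorem 1.** *Let $\mathcal E$ be standard exponential, and let $G$ be standard normal and independent of $\mathcal E$. For Random-instances and every admissible rule,*
$$\Big(\frac{I_n}{a_n},\ \frac{K_n}{a_n},\ \xi_n\Big)\ \xrightarrow{\ d\ }\ \big(\mathcal E,\ \mathcal E,\ \log\mathcal E+1-\sqrt2\,G\big).$$
*Moreover, the maximum of $|I_n-K_n|$ over all admissible rules is $o_P(a_n)$.*

**Corollary 2.** *The following hold for Random-instances.*

*(a) The total number of constraints added by the elementary rule, divided by $\frac12a_n\log n$, converges in distribution to $\mathcal E$.*

*(b) Whp, for every admissible rule, each cycle cover found before the last iteration shares at most $\log^2n$ 2-edges with the optimal tour.*

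Replacing $d_e$ by $1-d_e$ gives the same results for the maximization problem, with $n$ minus the maximum in place of $\mathrm{OPT}$.

## 3 Cheap cycle covers

Fix $z\in\mathbb R$; implied constants may depend on it. Put
$$t=t(z):=1+\frac{\log 2n+z}{n},\qquad p:=\frac{t^n}{n!},\qquad\text{so that } t^n\sim 2ne^z .$$
A cycle cover is *cheap* if its weight is at most $t$. For a family $\mathcal F$ of cycle covers, $N(\mathcal F,z)$ denotes the number of its cheap members.

Let $\mathcal T$ be the family of tours. For fixed $\kappa\in[\frac14,1]$, let $\mathcal F_\kappa$ be the family of covers with at most $2\log n$ cycles, all of them longer than $\kappa\log n$. Note that $\mathcal T\subseteq\mathcal F_\kappa\subseteq\mathcal F_{1/4}$.

### 3.1 First moments

The simplex $\{s\in\mathbb R^n_{\ge0}:\sum s_i\le t\}$ has volume $p$. Its part with some coordinate at least $\frac12$ has volume at most $n(t-\frac12)^n/n!$. Hence a given cover $F$ is cheap with probability $(1-o(1))p$. Conditioned on this event, its weights are within total variation distance $o(1)$ of the uniform distribution on the simplex.

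On the simplex, a sum of $m$ coordinates is distributed as $t$ times the $m$-th smallest of $n$ uniform variables. Thus, for $M\subseteq F$ with $|M|=m$, for $0<\tau\le\log n$, and for $B\sim\mathrm{Bin}(n,\tau/(nt))$,
$$
\begin{aligned}
\Pr(F\text{ cheap},\,d(M)>\tau/n)&\le p\Pr(B<m),\\
\Pr(F\text{ cheap},\,d(M)\le\tau/n)&\le p\Pr(B\ge m).
\end{aligned}\tag{3}
$$

Write $c_q:=\binom{2q}{q}4^{-q}$. Then $c_q\le1$ and $c_q\sim(\pi q)^{-1/2}$.

**Lemma 3.**

*(a) The expected number of cheap cycle covers is $O(\sqrt n)$. Whp none of them has more than $2\log n$ cycles.*

*(b) For each $\varepsilon\in(0,\frac12)$ there is $c>0$ such that the expected number of cheap covers whose number of cycles differs from $\frac12\log n$ by more than $\varepsilon\log n$ is $O(n^{1/2-c})$.*

*(c) $\mathbb EN(\mathcal T,z)\to e^z$ and $\mathbb EN(\mathcal F_\kappa,z)\sim e^za_n/\sqrt{2\kappa}$.*

*Proof.* Orienting the cycles of a cover $F$ produces $2^{\mathrm{cyc}(F)}$ permutations, where $\mathrm{cyc}$ counts cycles. So, for fixed $\beta>0$,
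$$\sum_F\beta^{\mathrm{cyc}(F)}\le\sum_{\pi\in S_n}(\beta/2)^{\mathrm{cyc}(\pi)}=\prod_{i=0}^{n-1}(\beta/2+i)=O(n!\,n^{\beta/2-1}).$$
Taking $\beta=1$ gives the first claim of (a). Taking $\beta=2$ shows that at most $n!\,2^{-2\log n}\le n!\,n^{-4/3}$ covers have more than $2\log n$ cycles, which gives the second. Markov's inequality with $\beta=1\pm2\varepsilon$ gives (b).

There are $n!/(2n)$ tours, which gives the first claim of (c). Let $L=\lfloor\kappa\log n\rfloor$. The covers with all cycles longer than $L$ have the exponential generating function
$$(1-X)^{-1/2}\,b(X),\qquad b(X)=\sum_ib_iX^i=\exp\Big(-\sum_{k\le L}\frac{X^k}{2k}\Big).$$
Changing the sign in the exponent gives a majorant of $b$, and hence $\sum_i|b_i|(1+1/L)^i\le L^{O(1)}$. The terms with $i>\sqrt n$ are therefore negligible. For $i\le\sqrt n$ we have $c_{n-i}=c_n(1+O(n^{-1/2}))$. So the coefficient of $X^n$ is
$$\sum_ib_ic_{n-i}=c_n\big(b(1)+L^{O(1)}n^{-1/2}\big)\sim e^{-\gamma/2}(\pi nL)^{-1/2}.$$
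Removing the covers with more than $2\log n$ cycles does not affect this asymptotic count. Multiplication by $n!\,p\sim2ne^z$ finishes the proof. □

### 3.2 Pairs of cycle covers

Fix $F\in\mathcal F_{1/4}$ and orient its cycles. A subset $M\subseteq F$ consists of some *complete cycles* of $F$ and some *arcs*, that is, maximal runs of consecutive 2-edges in the other cycles. Throughout we write
$$m=|M|,\qquad r=n-m,\qquad j=\text{the number of arcs of }M.$$

Suppose $M=F\cap F'$ for a cycle cover $F'$. If the 2-edges of $F$ centered at both neighbors of a vertex lie in $M$, then so does the 2-edge centered at that vertex. Hence the gaps between arcs have length at least two. Call a subset with this property *regular*. Its arcs span vertex-disjoint paths, it covers $m+2j$ vertices, and $j\le r/2$. All sums over $M$ below run over regular subsets.

Integrating over the weight $s$ of $M=F\cap F'$ gives
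$$\Pr(F,F'\text{ cheap})\le\int_0^t\frac{s^{m-1}}{(m-1)!}\Big(\frac{(t-s)^r}{r!}\Big)^2ds=p\,\frac{t^r\Phi_m}{r!}, \tag{4}$$
where
$$\Phi_m:=\frac{(2r)!\,n!}{r!\,(n+r)!}=\prod_{i=1}^m\frac{r+i}{2r+i}=\prod_{i=1}^r\frac{r+i}{n+i}.$$
For $m=0$ the final bound in (4) holds by independence. The normalized integrand is the density of $t$ times the $m$-th smallest of $n+r$ uniform variables. Therefore, if we also require $d(M)>\tau/n$, the bound (4) can be multiplied by
$$\Pr\big(\mathrm{Bin}(n+r,\tau/(nt))<m\big). \tag{5}$$

Next we count the covers that contain $M$. Delete the complete cycles of $M$ and contract each of its paths. This leaves $q=r-j$ objects. A completion with $k$ further cycles corresponds to $2^k$ pairs, each consisting of a permutation of the objects with $k$ cycles and an orientation of the $j$ paths. So there are at most
$$2^j\sum_{\pi\in S_q}2^{-\mathrm{cyc}(\pi)}=2^jq!\,c_q$$
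completions. Consequently,
$$\sum_{F':\,F\cap F'=M}\Pr(F,F'\text{ cheap})\le p\,w(M),\qquad w(M):=t^r\Phi_m2^jc_{r-j}\frac{(r-j)!}{r!}. \tag{6}$$

For $m\le\log^2n$ we have $\Phi_m\sim2^{-m}$ uniformly, and thus
$$w(M)=O(\sqrt n)\,2^{-m}(2/n)^j\qquad(m\le\log^2n). \tag{7}$$
An arc is determined by its start and its length. So, for fixed $\theta\in(0,1)$,
$$\sum_{M\text{ without complete cycles}}\theta^m(2/n)^j\le\exp\Big(\frac{2\theta}{1-\theta}\Big). \tag{8}$$
We use two variants of (8). The sum over the sets $M$ that do contain a complete cycle is $O(\theta^{(\log n)/4}\log n)$, since allowing complete cycles multiplies the bound by $\prod_C(1+\theta^{|C|})$, taken over the cycles of $F$. The sum over the sets $M$ with an arc starting in a prescribed vertex set $U$ is $O(|U|/n)$.

**Lemma 4.** *Uniformly for $F\in\mathcal F_{1/4}$, the sum of $w(M)$ over all $M\ne F$ with $m>\log^2n$ is $O(1/n)$.*

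*Proof.* Put $\varepsilon=10^{-3}$. We use $(r-j)!/r!\le(e/r)^j$. The number of sets of cycles of $F$ with total length at most $\ell$ is at most $(2\log n+1)^{4\ell/\log n}=e^{o(\ell)}$.

*Case $r\ge\varepsilon n$.* The first product formula gives $\Phi_m\le(1+\varepsilon)^{-m}$. Choosing the complete cycles, the starts and the lengths, we find at most $e^{o(m)}n^jm^j/(j!)^2$ sets $M$ with given $m$ and $j$. The total is at most
$$t^n\sum_{m>\log^2n}(1+\varepsilon)^{-m}e^{o(m)}\sum_j\frac{(2em/\varepsilon)^j}{(j!)^2}.$$
The inner sum is $e^{O(\sqrt m)}$, so the total is $n^{-\omega(1)}$.

*Case $2\le r<\varepsilon n$.* The second product formula gives $t^r\Phi_m\le(4r/n)^r$. The set $F\setminus M$ consists of complete cycles and $j$ gaps, and can be chosen in at most $2^r\cdot(n^j/j!)\cdot2^r$ ways. Since $j\le r/2$, the total is at most
$$\sum_{2\le r<\varepsilon n}\ \sum_{j\le r/2}\Big(\frac{16r}{n}\Big)^r\Big(\frac nr\Big)^j\frac{(2e)^j}{j!}\le e^{2e}\sum_{2\le r<\varepsilon n}\Big(\frac{256r}{n}\Big)^{r/2}=O(1/n).$$
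No regular set has $r=1$. □

## 4 The optimal value

In this section $\mathcal F$ is either $\mathcal T$ or some $\mathcal F_\kappa$, and $N=N(\mathcal F,z)$. We show that the fluctuations of all these counts are governed by one common random factor.

### 4.1 A common lognormal factor

**Lemma 5.** $\mathbb EN^2\le(e^2+o(1))(\mathbb EN)^2+(1+o(1))\,\mathbb EN$.

*Proof.* Fix $F\in\mathcal F$ and sum $\Pr(F,F'\text{ cheap})$ over $F'\in\mathcal F$, according to $M=F\cap F'$. By Lemma 4, the terms with $m>\log^2n$, including $F'=F$, contribute at most $(1+o(1))p$.

A set $M$ with $m\le\log^2n$ can contain a complete cycle only if $\mathcal F=\mathcal F_\kappa$. By (6), (7) and the first variant of (8), these sets contribute $p\cdot O(\sqrt n\,2^{-(\log n)/4}\log n)$. This is $o(p\,\mathbb EN)$ by Lemma 3(c).

Every remaining $M$ is a union of $j$ paths on $m+2j$ vertices. These paths can be embedded in any cycle cover in at most $(2n)^j$ ways. Since $\mathcal F$ is invariant under permutations of $V$, the fraction of its members containing $M$ is at most
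$$\frac{(2n)^j}{n(n-1)\cdots(n-m-2j+1)}=(1+o(1))\,n^{-m}(2/n)^j.$$
The bound (4) is at most $(1+o(1))p^2(n/2)^m$. By (8) with $\theta=\frac12$, these sets contribute at most $(e^2+o(1))p^2|\mathcal F|$. Summation over $F$ proves the lemma. □

The factor $e^2$ is caused by short paths. Put $h(s):=ne^{-ns}-(1-e^{-n})$. Then $|h|\le n$ on $[0,\infty)$, and
$$\mathbb Eh(d_e)=0,\qquad\mathbb Eh(d_e)^2\sim n/2,\qquad\mathbb E|h(d_e)|^i=O(n^{i-1})\quad(i\ge1).$$
Fix an integer $J$. For a path $P$ with $k$ 2-edges, $1\le k\le J$, let
$$X_P:=2n^{-k-1}\prod_{e\in P}h(d_e).$$
Let $Y:=\sum_PX_P$, summed over all such paths on $V$, and let $\sigma^2:=2(1-2^{-J})$.

**Lemma 6.** *$Y$ converges in distribution to $\mathcal N(0,\sigma^2)$. Conditioned on $F$ being cheap, it converges to $\mathcal N(\sigma^2,\sigma^2)$, uniformly for $F\in\mathcal F_{1/4}$.*

*Proof.* The variables $X_P$ are centered and orthogonal, and there are $(1+o(1))n^{k+2}/2$ paths with $k$ 2-edges. So $\operatorname{Var}Y\to\sum_{k\le J}2\cdot2^{-k}=\sigma^2$.

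The joint cumulant of $X_{P_1},\dots,X_{P_\ell}$ vanishes unless the paths are connected through shared 2-edges. If they are, and their union has $v$ 2-edges, then it has at most $v+2$ vertices. So there are $O(n^{v+2})$ such tuples. By the moment bounds on $h$, each product of moments in the joint cumulant is $O(n^{-\ell-v})$. Thus the $\ell$-th cumulant of $Y$ is $O(n^{2-\ell})$, and the first claim follows.

For the second claim, replace the weights on $F$ by an independent uniform point of the simplex. It suffices to show that this changes $Y$ by $\sigma^2+o_P(1)$. The old terms with $P\cap F\ne\emptyset$ have total variance $O(n^{-2})$. There are two kinds of new terms.

*Paths $P\subseteq F$.* There are $n$ of these for each $k$. Write the new weights as $tZ_e/(Z_0+\sum_{f\in F}Z_f)$ with independent standard exponential variables $Z_0,Z_e$. Then $h(d_e)/n=e^{-Z_e}+o_P(1)$, uniformly in $e\in F$. By the law of large numbers for finitely dependent variables, these terms sum to $\sum_{k\le J}2\cdot2^{-k}+o_P(1)$.

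*Paths that meet $F$ and have $i\ge1$ 2-edges outside $F$.* Build such a path outward from one of its 2-edges in $F$. A step inside $F$ has at most one choice, and any other step has at most $n$. So there are $O(n^{i+1})$ such paths. Given the weights on $F$, each term is centered with second moment $O(n^{-i-2})$. Two terms are orthogonal unless they have the same set $P\setminus F$, and each such set arises from $O(1)$ paths. Hence the sum has variance $O(1/n)$. □

Define
$$W_n:=\frac{N(\mathcal F_1,0)}{\mathbb EN(\mathcal F_1,0)},\qquad W:=e^{\sqrt2G-1}.$$

**Proposition 7.**

*(a) $W_n\to W$ in distribution.*

*(b) $\limsup\mathbb E(N/\mathbb EN-W_n)^2\le\limsup1/\mathbb EN$.*

*(c) Let $(d_e,d'_e)$ be independent identically distributed pairs with uniform marginals, and suppose that $\mathbb E(h(d_e)-h(d'_e))^2=o(n)$. Then $W_n(d)-W_n(d')\to0$ in $L^2$.*

*Proof.* Fix $A>0$. Put $\psi(s)=\min(e^{s-\sigma^2/2},A)$ and $W'=e^{\sigma G-\sigma^2/2}$. By Lemma 6,
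$$\frac{\mathbb E[N\psi(Y)]}{\mathbb EN}=\frac1{|\mathcal F|}\sum_{F\in\mathcal F}\mathbb E[\psi(Y)\mid F\text{ cheap}]\ \to\ \mathbb E\psi(\sigma G+\sigma^2)=\mathbb E[W'\min(W',A)].$$
Also $\mathbb E\psi(Y)^2\to\mathbb E\min(W',A)^2$, and $\mathbb EW'^2=e^{\sigma^2}$. Expanding the square and using Lemma 5, we obtain
$$\limsup\mathbb E\Big(\frac N{\mathbb EN}-\psi(Y)\Big)^2\le\delta+\limsup\frac1{\mathbb EN},\qquad\delta:=e^2-e^{\sigma^2}+\mathbb E(W'-A)_+^2 .$$
We can make $\delta$ arbitrarily small by choosing $J$ and $A$ large. In particular, $\limsup\mathbb E(W_n-\psi(Y))^2\le\delta$. This gives (a), and the triangle inequality gives (b).

In (c), the differences $X_P(d)-X_P(d')$ are orthogonal. By telescoping the product, each has second moment $o(n^{-k-2})$. So $Y(d)-Y(d')\to0$ in $L^2$. Since $\psi$ is Lipschitz and $\delta$ is arbitrary, (c) follows. □

### 4.2 The limit law

**Proposition 8.** *$(W_n,\xi_n)$ converges in distribution to $(W,\log(\mathcal E/W))$.*

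*Proof.* It suffices to show, for every $z$ and every bounded Lipschitz function $\varphi$, that
$$\mathbb E\big[\varphi(W_n)\mathbf 1\{\xi_n>z\}\big]\to\mathbb E\big[\varphi(W)\exp(-We^z)\big]. \tag{9}$$

Fix $b>0$ and put $\lambda=t(z+b)/t(z)=1+(b+o(1))/n$. Mark each 2-edge independently with probability $1-1/\lambda$. Put $d'_e=d_e/\lambda$ if $e$ is unmarked, and otherwise choose $d'_e$ uniformly from $[1/\lambda,1]$. Then $d'$ is again a Random-instance.

Marked 2-edges contribute $O(1/n)\cdot O(n)$ to $\mathbb E(h(d_e)-h(d'_e))^2$, and unmarked ones contribute $O(1/n)$. So Proposition 7(c) applies.

By the volume estimate in Section 3.1, whp no tour of $d'$-weight at most $t(z)$ contains a marked 2-edge. Hence, whp, $\xi_n(d')>z$ holds exactly if each tour of $d$-weight at most $t(z+b)$ contains a marked 2-edge.

Let $N_b=N(\mathcal T,z+b)$ be the number of these tours. Its expectation is bounded, and by Lemma 4 whp any two of the tours share at most $\log^2n$ 2-edges. Whp none of the shared 2-edges is marked. The remaining parts of the tours are disjoint and have $n-o(n)$ 2-edges each. Each part is free of marks with probability $e^{-b}+o(1)$, independently of the others. Evaluating the left side of (9) on $d'$, we see that it equals
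$$\mathbb E\big[\varphi(W_n)(1-e^{-b})^{N_b}\big]+o(1).$$
By Lemma 3(c) and Proposition 7(b),
$$\limsup_n\mathbb E(e^{-b}N_b-e^zW_n)^2\le e^{z-b}.$$
Letting first $n\to\infty$ and then $b\to\infty$ proves (9). □

## 5 The number of iterations

Put $\mathcal E_n:=W_ne^{\xi_n}$. By Proposition 8,
$$(\mathcal E_n,\xi_n)\xrightarrow{\ d\ }(\mathcal E,\ \log\mathcal E+1-\sqrt2G). \tag{10}$$

For each fixed $z$, Lemma 3(c) and Proposition 7(b) give
$$N(\mathcal F_\kappa,z)/a_n=e^zW_n/\sqrt{2\kappa}+o_P(1).$$
By monotonicity in $z$, this holds uniformly on compact intervals. Since $\xi_n$ is tight, we may substitute $z=\xi_n$. Thus the number of members of $\mathcal F_\kappa$ with weight at most $\mathrm{OPT}$ is
$$N(\mathcal F_\kappa,\xi_n)=\big(\mathcal E_n/\sqrt{2\kappa}+o_P(1)\big)a_n. \tag{11}$$

An admissible rule never cuts off a tour and always cuts off the current solution. So the covers found by Algorithm 1 are distinct and have weight at most $\mathrm{OPT}$.

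Below we fix $z$ and work on the event $\xi_n\le z$, on which all these covers are cheap. The probability of this event can be made arbitrarily close to one. By Lemma 3(a) we may also assume that no cheap cover has more than $2\log n$ cycles. Fix $\eta\in(0,\frac18]$. None of the error terms below depends on the rule.

### 5.1 Upper bound

**Lemma 9.** $I_n\le\big(\mathcal E_n/\sqrt{1-4\eta}+o_P(1)\big)a_n$.

*Proof.* Put $\kappa=\frac12-2\eta$ and $\tau=(\frac12-\eta)\log n$. Call a cycle *short* if its length is at most $\kappa\log n$, and *light* if its weight is at most $\tau/n$. We distinguish three kinds of iterations.

1. *The solution has no short cycle.* It then lies in $\mathcal F_\kappa$, and (11) bounds the number of these iterations.

2. *The solution has a short cycle that is not light.* By (3) and Chernoff's inequality, a given cover is cheap with a given short cycle not light with probability at most $p\,n^{-c}$, where $c=c(\eta)>0$. The expected number of such cheap covers with at most $2\log n$ cycles is $O(n^{1/2-c}\log n)=o(a_n)$.

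3. *The solution has short cycles, and all of them are light.* By (R1), one of these cycles never appears again. So the number of these iterations is at most the number of light cycles on $V$, whose expectation is at most
$$\sum_kn^k\frac{(\tau/n)^k}{k!}\le e^\tau=n^{1/2-\eta}=o(a_n).$$

Markov's inequality completes the proof. □

### 5.2 Lower bound

Now put $\kappa=\frac12+2\eta$ and $\tau=(\frac12+\eta)\log n$. Call a cover *heavy* if each of its cycles has weight greater than $\tau/n$. By (3) and Chernoff's inequality, the expected number of cheap members of $\mathcal F_\kappa$ that are not heavy is $o(a_n)$.

We say that $F'$ *blocks* $F$ if some set that is closed in $F'$ excludes $F$. The next lemma shows that constraints derived from one cover almost never remove a heavy cover other than that one.

**Lemma 10.** *Consider the pairs $(F,F')$ of distinct cheap cycle covers in which $F\in\mathcal F_\kappa$ is heavy, $F'$ has at most $2\log n$ cycles, and $F'$ blocks $F$. Their expected number is $o(a_n)$.*

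*Proof.* Since $p|\mathcal F_\kappa|=O(a_n)$, it suffices to show that each fixed $F\in\mathcal F_\kappa$ contributes $o(p)$, uniformly in $F$. We split according to $M=F\cap F'$. Lemma 4 handles $m>\log^2n$, so assume $m\le\log^2n$.

*Case 1: $M$ contains a complete cycle.* As $F$ is heavy, $d(M)>\tau/n$, and we gain the factor (5). The binomial variable $B$ in (5) has mean $2\tau-o(1)$. With $\zeta=(1+\eta)/2$,
$$\Pr(B<m)\le\zeta^{-m}\,\mathbb E\zeta^B\le(1+o(1))\Big(\frac2{1+\eta}\Big)^me^{-(1-\eta)\tau}.$$
We have $(1-\eta)\tau\ge(\frac12+\frac\eta4)\log n$. Now (7) and the first variant of (8), with $\theta=1/(1+\eta)$, bound the contribution by $O(p\,n^{-\eta/4})$.

*Case 2: some arc of $M$ lies in a cycle of $F$ of length at most $n^{1/4}$.* These cycles have at most $2n^{1/4}\log n$ vertices in total. By (7) and the second variant of (8), the contribution is $O(p\,n^{-1/4}\log n)$.

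*Case 3: $M$ consists of arcs in cycles of $F$ longer than $n^{1/4}$.* This includes $M=\emptyset$. We claim that only a fraction $n^{-\omega(1)}$ of the covers $F'\supseteq M$ with at most $2\log n$ cycles block $F$. The claim multiplies the count behind (6) by this fraction, so (7) and (8) then bound the contribution by $o(p)$.

Let $D$ be the vertex set of $M$, so $|D|\le3\log^2n$. The family of covers $F'$ under consideration is invariant under the permutations of $V$ that fix $D$ pointwise. Each $F'$ has at most $2^{2\log n}\le n^2$ closed sets. It is therefore enough to show that the image of any fixed set $S$ under a uniformly random such permutation excludes $F$ with probability $n^{-\omega(1)}$.

Define $Q\in\{S,\bar S\}$ as in Section 2, and put
$$\rho=\frac{|Q\setminus D|}{|V\setminus D|}\le\frac12+o(1).$$
The image of $Q\setminus D$ is a uniformly random subset of $V\setminus D$ of the same size. Instead, let each vertex of $V\setminus D$ belong to $Q$ independently with probability $\rho$, and to the complement of $Q$ otherwise. This produces the correct size with probability at least $1/(n+1)$. So it suffices to show that, in this independent model, (E1) and (E2) both hold with probability $n^{-\omega(1)}$.

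Suppose $\rho\ge n^{-1/4}$. The cover $F$ has at least $n/4$ vertex-disjoint 2-edges that avoid $D$. Each has type $(S,\bar S,\bar S)$ with probability at least $n^{-3/4}$, independently of the others. Hence (E1) has probability at most $\exp(-n^{1/4}/4)$.

Suppose $\rho<n^{-1/4}$. Every cycle of $F$ has at least $\frac15\log n$ disjoint edges that avoid $D$. Indeed, a cycle of length at most $n^{1/4}$ misses $D$ and is longer than $\frac12\log n$, and for longer cycles the statement is clear. Each of these edges meets $Q$ with probability at most $2n^{-1/4}$. Hence (E2) has probability at most
$$2\log n\cdot(2n^{-1/4})^{(\log n)/5}=n^{-\omega(1)}.$$
This proves the claim and the lemma. □

**Lemma 11.** $\min(I_n,K_n)\ge\big(\mathcal E_n/\sqrt{1+4\eta}-o_P(1)\big)a_n$.

*Proof.* Let $\mathcal H$ be the set of covers in $\mathcal F_\kappa$ that have weight less than $\mathrm{OPT}$ and are blocked by no other cheap cover. By (11), Lemma 10 and the estimate on covers that are not heavy,
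$$|\mathcal H|\ge\big(\mathcal E_n/\sqrt{1+4\eta}-o_P(1)\big)a_n .$$

Each $F\in\mathcal H$ must be cut off before Algorithm 1 stops. Suppose this happens in the iteration with solution $F'$. Then $F'$ is cheap, and it blocks $F$ by (R2). So $F'=F$. Thus every member of $\mathcal H$ is the solution of some iteration, and $I_n\ge|\mathcal H|$.

If one constraint (1) cut off two members of $\mathcal H$, its set $S$ would be closed in both, and each would block the other. Hence $K_n\ge|\mathcal H|$. □

### 5.3 Proofs of the main results

*Proof of Theorem 1.* Consider the admissible rule that adds (1) for one shortest cycle. Its constraints cut off every cover of weight less than $\mathrm{OPT}$, so $K_n\le I_n-1$ for this rule. Hence the upper bound of Lemma 9 also holds for $K_n$.

Since $\mathcal E_n$ is tight and $\eta$ is arbitrary, Lemmas 9 and 11 give
$$I_n/a_n=\mathcal E_n+o_P(1),\qquad K_n/a_n=\mathcal E_n+o_P(1),$$
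uniformly over all admissible rules. Now apply (10). □

*Proof of Corollary 2.* (a) In every iteration but the last, the elementary rule adds one new constraint per cycle. By Lemma 3(a) and (b), for each $\varepsilon>0$ all but $o_P(a_n)$ of the solutions have between $(\frac12-\varepsilon)\log n$ and $(\frac12+\varepsilon)\log n$ cycles. Whp the others have at most $2\log n$ cycles. The claim follows from Theorem 1.

(b) By (6) and Lemma 4, the expected number of pairs consisting of a cheap tour and a different cheap cover with more than $\log^2n$ common 2-edges is $O(1/n)$. Since $\xi_n$ is tight, the claim follows. □

### 5.4 Comparison with the classical TSP

In [1] the SQTSP was seen to generate far fewer constraints than the classical TSP. For random Euclidean instances the following simple bound confirms this asymptotically. Its proof plants local configurations, a technique used, for example, by Frieze and Pegden [7].

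**Proposition 12.** *There is $c>0$ with the following property. For the Euclidean TSP on $n$ independent uniform points in a square, whp at least $cn$ constraints (1) are needed to cut off all cycle covers shorter than the optimal tour.*

*Proof.* Divide the square into $\lfloor\sqrt n\rfloor^2$ equal cells, and take their side as the unit of length. Divide each cell into $10\times10$ subsquares. Call a cell *special* if it contains exactly 300 points, three within distance $10^{-3}$ of the center of each subsquare. The expected number of special cells is linear in $n$, and moving one point changes it by at most two. By the bounded differences inequality, whp there are at least $cn$ special cells.

Fix a special cell. The optimal tour has length at least $100\cdot2(0.05-0.001)=9.8$ inside it. Delete this part. Adding the boundary of the cell, with some pieces doubled, makes the remainder connected and Eulerian at a cost of at most 8. Shortcutting gives a tour of the points outside the cell. Cover the points inside by 100 triangles of total length at most $0.6$.

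The resulting cycle cover is shorter than the optimal tour. Its closed sets are subsets of the points of the cell, or complements of such subsets. So different special cells require different constraints. □

## 6 Conclusions

For the SQTSP with independent uniform weights, the integral approach needs about $a_n\mathcal E$ iterations. The elementary rule adds about $\frac12a_n\mathcal E\log n$ constraints, and about $a_n\mathcal E$ classical constraints are necessary and sufficient. At $n=35$, the largest Random-instances in [1], the two scales are $a_n\approx3.8$ and $\frac12a_n\log n\approx6.7$. This agrees with the small counts reported there, although Theorem 1 gives no error bound at such sizes.

All admissible rules need asymptotically the same number of iterations. On large Random-instances, any substantial difference in their running times must therefore arise within the individual solver runs. The intermediate solutions also share very few 2-edges with the optimal tour, although their weights are close to optimal.

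Our proofs rely on independent weights. The number of iterations for the geometric Angle- and Angle-Distance-instances of [1] remains open.
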